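# Laws of the iterated logarithm for solution maps of convex optimization problems under inclusion constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and Yen [Appl. Anal. 2015;94:108–128] showed that, for convex problems under inclusion constraints, the subdifferential of the optimal value function can be computed without assuming that the solution map has an upper Lipschitzian selection. We ask how much of that property convexity itself supplies. For finitely many parameters, we prove that at almost every parameter where the solution set is nonempty and bounded and quadratic growth holds, approximate solution sets in $\mathbb R^m$ move at most at the rate $r\sqrt{\log(1/r)\log\log\log(1/r)}$ in the $L^2$ metric of support functions. If the growth is uniform on an open set, then for almost every parameter in it an exact selection with this rate passes through each relative interior point of the solution set. The rate is attained. At relative boundary points it can fail for every parameter. For unique solutions in a Hilbert space, we obtain a dimension-free constant in terms of the Hessian of the optimal value function, and a directional lower-limit law whose constant is optimal. The main tool is a law of the iterated logarithm under a one-sided Zygmund condition.

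**Keywords:** parametric convex programming; solution map; quadratic growth; upper Lipschitzian selection; Steiner point; law of the iterated logarithm

**AMS Subject Classifications:** 49J53; 90C25; 90C31; 60F15

## 1. Introduction

Differential stability concerns two objects attached to a parametric problem
$$(P_x)\qquad \min\{\varphi(x,y)\mid y\in G(x)\},$$
namely its optimal value function $\mu$ and its solution map $M$. Mordukhovich et al. [2, Theorem 2] computed the Fréchet subdifferential of $\mu$ at $\bar x$ under the assumption that $M$ has a local upper Lipschitzian selection, that is, a selection $h$ with $h(\bar x)=\bar y$ and $\|h(u)-\bar y\|=O(|u-\bar x|)$. An and Yen [1] removed this assumption when $\varphi$ and $\operatorname{gph}G$ are convex. It is natural to ask whether convexity already provides such a selection for most parameters and, if not, what it provides instead.

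Some growth condition is necessary, because arbitrary continuous maps can be generated by convex programs [6]. Under quadratic growth, the general perturbation theory gives Hölder estimates of order $1/2$, while Lipschitz estimates require further second-order structure; see [3, Chapter 4] and, for recent work, [4,5]. Ross and Witt Nyström [7] proved that the minimizer of a function $f(x,y)$ is differentiable almost everywhere if $f+c|x|^2-c'|y|^2$ is jointly convex for some $c$ and some $c'>0$. This forces uniqueness and is much stronger than quadratic growth.

We answer the question under quadratic growth, for $x\in\mathbb R^n$. For small $r>0$, put
$$\ell(r)=\log_2(1/r),\qquad \omega(r)=r\sqrt{2\ell(r)\log\log\ell(r)}.$$
Suppose that the solution sets are nonempty bounded subsets of $\mathbb R^m$ and that the growth is uniform on an open set. Then, for almost every $x$ in that set and **every** $\bar y$ in the relative interior of $M(x)$, there is a continuous selection with
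$$h(x)=\bar y,\qquad \|h(u)-\bar y\|=O(\omega(|u-x|)).$$
If growth is assumed only at $x$, a corresponding statement holds for approximate solutions. The modulus $\omega$ cannot be improved, even for $n=m=1$. For $m=2$, the relative interior cannot be replaced by the whole solution set.

For unique solutions in a Hilbert space, we bound the constant in front of $\omega$ by the square root of the ratio of $\|\nabla^2\mu(x)\|$ to the growth modulus. We also prove a lower-limit law at the scale $r\sqrt{\ell(r)}$, with a constant that is attained in infinite dimensions.

The modulus $\omega$ is that of the law of the iterated logarithm for Zygmund functions, due to Makarov [8] and Anderson and Pitt [9]. That law assumes a two-sided bound on second differences. When solutions are not unique, convexity bounds the second differences of support functions from one side only. We show that one side suffices.

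Section 2 collects definitions and three lemmas. Section 3 treats the behavior along lines. Solution sets are studied in Section 4, and unique solutions in Section 5. The last section compares our results with known ones.

## 2. Preliminaries

Throughout, $Y$ is a real Hilbert space with unit sphere $\mathbb S$. We write $v_1,\dots,v_n$ for the standard basis of $\mathbb R^n$ and $B(x,r)$ for closed balls. "Almost every" means outside a Lebesgue null set; the set in question need not be measurable.

### 2.1. Optimal value function

Let $G:\mathbb R^n\rightrightarrows Y$ have convex graph, and let $\varphi:\mathbb R^n\times Y\to(-\infty,+\infty]$ be convex. No closedness is assumed. Put $f=\varphi+\delta(\cdot;\operatorname{gph}G)$, where $\delta$ denotes the indicator function, and
$$\mu(x)=\inf_y f(x,y),\qquad M_\varepsilon(x)=\{y\mid f(x,y)\le\mu(x)+\varepsilon\},\qquad M=M_0 .$$
The function $\mu$ is convex. We work on $D=\operatorname{int}(\operatorname{dom}\mu)$, which differs from $\operatorname{dom}\mu$ by a null set, and assume that $\mu$ is finite there. If $u=\sum\lambda_iu_i$ is a convex combination of points of $D$, then
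$$\sum\lambda_iM_\varepsilon(u_i)\subset M_{\varepsilon+\Delta}(u),\qquad \Delta:=\sum\lambda_i\mu(u_i)-\mu(u).\tag{2.1}$$

### 2.2. Quadratic growth

*Definition 2.1.* Let $x\in D$ and let $M(x)$ be nonempty and bounded. The *growth modulus* $\sigma(x)\in[0,\infty]$ is the supremum of the numbers $\alpha\ge 0$ such that, for some $\rho>0$,
$$f(x,y)\ge\mu(x)+\tfrac\alpha2\operatorname{dist}(y,M(x))^2\quad\text{whenever }\operatorname{dist}(y,M(x))\le\rho.\tag{2.2}$$
We denote by $Q$ the set of such $x$ with $\sigma(x)>0$, and assume that $Q\neq\emptyset$.

If (2.2) holds and $\varepsilon<\alpha\rho^2/2$, the convex set $M_\varepsilon(x)$ contains no point at distance $\rho$ from $M(x)$, hence none farther away. Therefore
$$\operatorname{dist}(y,M(x))\le\sqrt{2\varepsilon/\alpha}\qquad\forall y\in M_\varepsilon(x).\tag{2.3}$$

By Alexandrov's theorem [10, Section 6.4], $\mu$ has a second-order Taylor expansion at almost every point of $D$. We discard the other points of $Q$. For $x\in Q$ and a unit vector $v$, put
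$$\kappa(x,v)=\sqrt{\frac{\langle\nabla^2\mu(x)v,v\rangle}{\sigma(x)}},\qquad \kappa(x)=\max_{|v|=1}\kappa(x,v).$$
Near $x$, the function $\mu$ exceeds its tangent plane by at most $K_0|u-x|^2$, for some $K_0=K_0(x)$. Thus, for small $R$, the number $\Delta$ in (2.1) satisfies
$$\Delta\le K_0R^2\quad\text{if all }u_i\in B(x,R).\tag{2.4}$$

### 2.3. Support functions

Let $s_A(e)=\sup_{y\in A}\langle e,y\rangle$. For $u\in D$ and $\varepsilon>0$, put
$$s_\varepsilon(u,e)=s_{M_\varepsilon(u)}(e),\qquad s_0(u,e)=\inf_{\varepsilon>0}s_\varepsilon(u,e).$$
By (2.3), $s_0(x,\cdot)=s_{M(x)}$ for $x\in Q$.

**LEMMA 2.1.** *For $\varepsilon>0$ and $e\in\mathbb S$, the function $s_\varepsilon(\cdot,e)$ is finite and continuous on $D$.*

*Proof.* The function $H(u,c)=\sup\{\langle e,y\rangle\mid f(u,y)\le c\}$ is concave and greater than $-\infty$ on the open convex set $\{(u,c)\mid u\in D,\ c>\mu(u)\}$. By (2.3), it is finite at one point of this set. Hence it is finite and continuous on the whole set. Finally, $s_\varepsilon(u,e)=H(u,\mu(u)+\varepsilon)$. □

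Now let $Y=\mathbb R^m$, and give $\mathbb S$ its uniform probability measure. For nonempty bounded convex sets, put
$$d_2(A,A')=\|s_A-s_{A'}\|_{L^2(\mathbb S)},\qquad d_\infty(A,A')=\|s_A-s_{A'}\|_{L^\infty(\mathbb S)}.$$
These are the $L^2$ distance [11] and the Hausdorff distance. The next lemma is a form of the generalized Steiner selections of Dentcheva [12].

**LEMMA 2.2.** *Let $A_0\subset\mathbb R^m$ be bounded and convex, and let $\bar y\in\operatorname{ri}A_0$. There are a constant $C$ and a map $\operatorname{St}$ on the nonempty bounded convex sets such that*
$$\operatorname{St}(A_0)=\bar y,\qquad \operatorname{St}(A)\in A,\qquad \|\operatorname{St}(A)-\operatorname{St}(A')\|\le C\,d_2(A,A').$$

*Proof.* For a finite convex combination $w$ of Gaussian densities on $\mathbb R^m$, put
$$\operatorname{St}_w(A)=\int\nabla s_A(z)\,w(z)\,dz=-\int s_A(z)\nabla w(z)\,dz.$$
The second expression, written in polar coordinates, gives the Lipschitz estimate.

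For almost every $z$, the vector $\nabla s_A(z)$ maximizes $\langle z,\cdot\rangle$ on $\operatorname{cl}A$. If $\langle e,\cdot\rangle$ is not constant on $A$, then $\langle e,\nabla s_A(z)\rangle<s_A(e)$ for $z$ near $-e$. Since $w>0$, it follows that $\operatorname{St}_w(A)\in\operatorname{ri}A$.

When $w$ concentrates at $e$, we have $\langle e,\operatorname{St}_w(A_0)\rangle\to s_{A_0}(e)$. So the convex set of all points $\operatorname{St}_w(A_0)$ is dense in $A_0$, and therefore contains $\operatorname{ri}A_0$. □

### 2.4. Dyadic martingales

Let $I_k(x)$ be the half-open dyadic interval of length $2^{-k}$ containing $x$. The increments $\xi_k=S_k-S_{k-1}$ of a dyadic martingale take opposite values on the two halves of $I_{k-1}(x)$. Thus $\|\xi_k\|$ is determined at time $k-1$. The exponential estimate in the following proof comes from [13,14].

**LEMMA 2.3.** *Let $(S_k)$ be a dyadic martingale on $[0,1)$ with values in a Hilbert space. Put $V_k=\sum_{i\le k}\|\xi_i\|^2$ and $\nu^2=\limsup V_k/k$. Then, almost everywhere,*
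$$\limsup_{k\to\infty}\frac{\|S_k\|}{\sqrt{2k\log\log k}}\le\nu,\qquad \liminf_{k\to\infty}\frac{\|S_k\|}{\sqrt k}\le\nu.$$

*Proof.* We may assume that $S_0=0$. Convexity of $t\mapsto\cosh\sqrt t$ gives
$$\cosh\|y+z\|+\cosh\|y-z\|\le2\cosh\|y\|\cosh\|z\|.$$
Hence $\cosh(\lambda\|S_k\|)e^{-\lambda^2V_k/2}$ is a supermartingale. By the maximal inequality with $\lambda=a/b$, the set where $\|S_k\|\ge a$ and $V_k\le b$ for some $k$ has measure at most $2e^{-a^2/2b}$.

Fix $q>0$ and $\theta>1$. Take $b=q^2\theta^{i+1}$ and $a^2=2\theta b\log i$, and apply the Borel–Cantelli lemma to the blocks $\theta^i\le k\le\theta^{i+1}$. The upper limit is then at most $\theta q$ almost everywhere on $\{\nu<q\}$. This proves the first inequality.

For the second, fix $L>0$ and stop the martingale just before $V_k$ exceeds $q^2k+L$. By orthogonality and Fatou's lemma, the stopped martingale $\tilde S_k$ has the property that $\liminf\|\tilde S_k\|^2/k$ has mean at most $q^2$ on every dyadic interval. This function is therefore at most $q^2$ almost everywhere. Each point of $\{\nu<q\}$ is never stopped if $L$ is large enough. □

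## 3. Iterated logarithm laws along lines

### 3.1. A one-sided Zygmund condition

For a map $\gamma$ on a set $E\subset\mathbb R$, put
$$\Gamma(x;a,b)=\frac{b\,\gamma(x+a)+a\,\gamma(x-b)}{a+b}-\gamma(x),$$
where $a,b>0$ and $x-b,\,x,\,x+a\in E$.

**THEOREM 3.1.** *Let $E\subset\mathbb R$ be compact and let $q>0$. All limits below are taken over $t$ with $x+t\in E$.*

(i) *Let $\gamma:E\to Y$ be bounded, and suppose that $\|\Gamma(x;a,b)\|\le q(a+b)/2$ for all admissible $x,a,b$. Then, for almost every $x\in E$,*
$$\limsup_{t\to0}\frac{\|\gamma(x+t)-\gamma(x)\|}{\omega(|t|)}\le q,\qquad \liminf_{t\downarrow0}\frac{\|\gamma(x+t)-\gamma(x)\|}{t\sqrt{\ell(t)}}\le q.$$

(ii) *Let $Z$ be a compact metric space with a Borel probability measure, and let $\gamma:E\to C(Z)$ be continuous. Suppose only that $\Gamma(x;a,b)\le q(a+b)/2$ on $Z$ for all admissible $x,a,b$. Then, for almost every $x\in E$,*
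$$\limsup_{t\to0}\frac{\|\gamma(x+t)-\gamma(x)\|_{L^2(Z)}}{\omega(|t|)}\le C_0q,\qquad \|\gamma(x+t)-\gamma(x)\|_\infty=O(|t|\ell(|t|)),$$
*where $C_0$ is an absolute constant.*

*Proof.* Extend $\gamma$ affinely to each bounded gap of $E$, and by constants outside $\operatorname{conv}E$. Let $S_k(x)$ be the slope of the chord of $\gamma$ over $I_k(x)$. On each unit interval, $(S_k)$ is a dyadic martingale. If $I_{k-1}(x)$ has midpoint $c$ and $\tau=2^{-k}$, then
$$\xi_k(x)=\pm\frac{\gamma(c+\tau)+\gamma(c-\tau)-2\gamma(c)}{2\tau}.\tag{3.1}$$

*Step 1: approximation by concave functions.* Suppose that $\gamma$ is real-valued and $\Gamma\le q(a+b)/2$. For $p<p'$ in $E$, let $\hat\gamma$ be the least concave function on $[p,p']$ that majorizes $\gamma$ on $E\cap[p,p']$. We claim that
$$\gamma\le\hat\gamma\le\gamma+q(p'-p)/2\quad\text{on }[p,p'].\tag{3.2}$$
Indeed, $\hat\gamma$ is the upper envelope of the chords with ends in $E\cap[p,p']$, which gives the first inequality. Each such chord lies below $\gamma+q(p'-p)/2$ at the points of $E$ between its ends. It therefore does so on the gaps as well. This proves (3.2). In particular, every chord of the extended $\gamma$ within $[p,p']$ lies below $\gamma+q(p'-p)/2$.

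Call a dyadic interval $I$ *good* if its concentric triple $3I$ lies in an interval of length at most $4|I|$ with ends in $E$. If $x$ is a density point of $E$, then $I_k(x)$ is good for all large $k$.

*Step 2: proof of* (i). Apply Step 1 to $\langle e,\gamma\rangle$ for all $e\in\mathbb S$. At a density point $x$, the interval $I_{k-1}(x)$ lies in an interval of length $(2+o(1))2^{-k}$ with ends in $E$. So (3.1) gives $\limsup\|\xi_k(x)\|\le q$.

If $I=I_k(x)$ is good, then $\gamma$ is within $2q|I|$ of its chord on $3I$. Consequently,
$$\|\gamma(x+t)-\gamma(x)-tS_k(x)\|\le8q\,2^{-k}\qquad(|t|\le2^{-k}).$$
Both assertions now follow from Lemma 2.3. For the lower limit, choose $t\le2^{-k}$ with $x+t\in E$ and $2^kt\to1$.

*Step 3: a contraction estimate.* In case (ii), define a continuous function on $Z$ by
$$\beta(I)(z)=\frac1{|I|}\ \min_{L\text{ affine}}\ \max_{t\in3I}|\gamma(t)(z)-L(t)|.$$
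Pointwise on $Z$, for $|t|\le2^{-k}$, we have
$$|\xi_{k+1}(x)|\le4\beta(I_k(x)),\qquad |\gamma(x+t)-\gamma(x)-tS_k(x)|\le4\cdot2^{-k}\beta(I_k(x)).\tag{3.3}$$
We show that there are absolute constants $N$ and $C$ such that, for every good $I$,
$$2^{-N}\sum_J\beta(J)^p\le\tfrac12\beta(I)^p+Cq^p\qquad(p=2,4),\tag{3.4}$$
where $J$ runs over the $2^N$ dyadic subintervals of $I$ of length $2^{-N}|I|$.

Fix $z\in Z$. By (3.2), there is a concave function $\hat\gamma$ within $2q|I|$ of $\gamma(\cdot)(z)$ on $3I$. Its corresponding numbers $\hat\beta$ satisfy
$$\hat\beta(I)\le\beta(I)+2q,\qquad \beta(J)\le\hat\beta(J)+2^{N+1}q.$$
After subtracting an affine function, we may assume that $|\hat\gamma|\le\hat\beta(I)|I|$ on $3I$. By concavity, $|\hat\gamma'|\le4\hat\beta(I)$ on $2I$. So $\hat\gamma'$ decreases by at most $8\hat\beta(I)$ there.

The number $\hat\beta(J)$ is at most three times the decrease of $\hat\gamma'$ in the interior of $3J$. These interiors lie in $2I$ and cover each point at most three times. Hence $\sum_J\hat\beta(J)\le72\hat\beta(I)$, and
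$$2^{-N}\sum_J\beta(J)^p\le 2^{-N}4^{p-1}72^p\big(\beta(I)^p+(2q)^p\big)+2^{p-1}(2^{N+1}q)^p.$$
For large $N$, this gives (3.4).

*Step 4: linear growth of the square function.* Work on a unit interval, and put $X_k^{(p)}(x)=\int_Z\beta(I_k(x))^p$. Fix an integer $k_0\ge0$. Let $\chi_i(x)=1$ if $I_{k_0+lN}(x)$ is good for all $0\le l<i$, and let $\chi_i(x)=0$ otherwise. Put $U_i^{(p)}=\chi_iX^{(p)}_{k_0+iN}$, and let $\mathbb E_i$ denote averaging over the dyadic intervals of generation $k_0+iN$.

The function $\chi_{i+1}$ is constant on these intervals, and $\chi_{i+1}\le\chi_i$. So (3.4), integrated over $Z$, yields
$$\mathbb E_iU^{(p)}_{i+1}\le\tfrac12U_i^{(p)}+Cq^p.\tag{3.5}$$
For $p=4$, this shows that the integrals of $U_i^{(4)}$ are bounded. Since $(U_i^{(2)})^2\le U_i^{(4)}$, the martingale differences $\eta_i=U^{(2)}_{i+1}-\mathbb E_iU^{(2)}_{i+1}$ are bounded in $L^2$. Thus $\sum\eta_i/(i+1)$ converges almost everywhere, and $\sum_{i<l}\eta_i=o(l)$ by Kronecker's lemma. Summing (3.5) for $p=2$, we obtain
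$$\limsup_{l\to\infty}\frac1l\sum_{i\le l}U_i^{(2)}\le2Cq^2\quad\text{almost everywhere}.$$
At a density point of $E$, all $\chi_i$ equal $1$ when $k_0$ is large. Using $N$ consecutive values of $k_0$, we conclude that
$$\limsup_{k\to\infty}\frac1k\sum_{i\le k}X_i^{(2)}(x)\le2Cq^2\quad\text{for almost every }x\in E.\tag{3.6}$$

By (3.3) and (3.6), the $L^2(Z)$-valued martingale $(S_k)$ has $\nu^2\le32Cq^2$ almost everywhere on $E$. Also, (3.6) gives $\|\beta(I_k(x))\|_{L^2(Z)}=O(\sqrt k)$. Lemma 2.3 and (3.3) prove the $L^2$ estimate.

*Step 5: the uniform estimate.* Let $x$ be a density point, and put $\Theta(t)=(\gamma(x+t)-\gamma(x))/|t|$. For small $|t|$, Step 1 gives
$$\Theta(t)\ge\Theta(2t)-2q,\qquad \Theta(t)+\Theta(-t)\le4q$$
on $Z$. Iterating the first inequality shows that $\Theta(t)\ge-O(\ell(|t|))$. The second then gives the upper bound. □

### 3.2. Application to the parametric problem

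**PROPOSITION 3.1.** *Fix a unit vector $v\in\mathbb R^n$ and $q>0$. For almost every $x\in Q$ with $\kappa(x,v)<q$, the following hold.*

(i) *If $Y=\mathbb R^m$, there is a set $T\subset\mathbb R$ of density one at $0$ such that, as $t\to0$ in $T$,*
$$\|s_0(x+tv,\cdot)-s_0(x,\cdot)\|_{L^2(\mathbb S)}\le(C_0q+o(1))\,\omega(|t|),$$
*and the same difference is $O(|t|\ell(|t|))$ in $L^\infty(\mathbb S)$.*

(ii) *If $M(x)=\{y(x)\}$, there is a set $T$ of density one at $0$ such that $R(t)=\sup\{\|y-y(x)\|\mid y\in M_{t^2}(x+tv)\}$ satisfies*
$$\limsup_{T\ni t\to0}\frac{R(t)}{\omega(|t|)}\le q,\qquad \liminf_{T\ni t\downarrow0}\frac{R(t)}{t\sqrt{\ell(t)}}\le q.$$

*Proof.* For $j\in\mathbb N$, let $E_j$ consist of the points $x\in Q$ such that $|x|\le j$, $B(x,2/j)\subset D$, and
$$|s_0(x,e)|\le j,\qquad s_\varepsilon(x,e)\le s_0(x,e)+j\sqrt\varepsilon,\tag{3.7}$$
$$\frac{b\,s_\varepsilon(x+av,e)+a\,s_\varepsilon(x-bv,e)}{a+b}\le s_0(x,e)+\frac{q(a+b)}2+j\sqrt\varepsilon\tag{3.8}$$
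for all $e\in\mathbb S$ and $a,b,\varepsilon\in(0,1/j]$.

Every $x\in Q$ with $\kappa(x,v)<q$ belongs to some $E_j$. Indeed, choose $0<\alpha<\sigma(x)$ and $\theta>\langle\nabla^2\mu(x)v,v\rangle$ with $\theta/\alpha<q^2$. For small $a,b$, the convex combination in (3.8) has $\Delta\le\theta ab/2$. By (2.1) and (2.3), the left-hand side of (3.8) is at most
$$s_0(x,e)+\sqrt{2\varepsilon/\alpha}+\sqrt{\theta ab/\alpha}.$$
This gives (3.8) for large $j$, and (3.7) follows from (2.3).

Let $F$ be the closure of $E_j$, a compact subset of $D$. By Lemma 2.1, the inequalities $0\le s_\varepsilon-s_{\varepsilon'}\le j\sqrt\varepsilon$, for $0<\varepsilon'<\varepsilon\le1/j$, extend from $E_j$ to $F$. Hence $s_0(\cdot,e)$ is continuous on $F$, and (3.7)–(3.8) hold on $F$. Letting $\varepsilon\downarrow0$ in (3.8) gives the one-sided hypothesis of Theorem 3.1 on every line in direction $v$, for each compact piece of $F$ of diameter at most $1/j$.

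In case (i), the functions $s_0(x,\cdot)$ are $j$-Lipschitz, so $x\mapsto s_0(x,\cdot)$ is continuous from $F$ to $C(\mathbb S)$. We apply Theorem 3.1(ii) on each line.

In case (ii), keep in $E_j$ only the points with a unique solution. Taking weak limits, we extend $y(\cdot)$ to a bounded weakly continuous map on $F$ with $s_0(u,e)=\langle e,y(u)\rangle$. Since $e$ is arbitrary, Theorem 3.1(i) applies on each line. Moreover, (3.7) shows that $M_{t^2}(u)$ lies within distance $j|t|$ of $y(u)$ for $u\in F$ and small $|t|$.

In both cases, take $T=\{t\mid x+tv\in F\}$. The norms of the increments are lower semicontinuous on the compact set $\{(x,t)\mid x,\,x+tv\in F\}$. Since projections of $\sigma$-compact sets are $\sigma$-compact, the upper and lower limits in Theorem 3.1 are Borel functions of $x$. Fubini's theorem and the density theorem give the assertions almost everywhere on $F$. Taking the union over $j$ completes the proof. □

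## 4. Stability of solution sets

**THEOREM 4.1.** *Let $Y=\mathbb R^m$. For almost every $x\in Q$ and every sufficiently large $K$, depending on $x$, we have*
$$\limsup_{r\downarrow0}\ \sup_{|u-x|\le r}\frac{d_2(M_{Kr^2}(u),M(x))}{\omega(r)}\le C_n\kappa(x),\tag{4.1}$$
*where $C_n$ depends only on $n$. Moreover,*
$$\sup_{|u-x|\le r}d_\infty(M_{Kr^2}(u),M(x))=O(r\ell(r)),\tag{4.2}$$
$$\sup_{|u-x|\le r}\operatorname{dist}(\bar y,M_{Kr^2}(u))=O(\omega(r))\qquad\forall\bar y\in\operatorname{ri}M(x).\tag{4.3}$$

*Proof.* Discard the null sets of Proposition 3.1 for $v_1,\dots,v_n$ and all rational $q>0$. Fix a remaining $x$, a rational $q>\kappa(x)$, and $K\ge1+4n^2K_0$. For small $r$, choose points
$$u_i^\pm=x\pm t_i^\pm v_i,\qquad nr\le t_i^\pm\le2nr,$$
with $\pm t_i^\pm$ in the set $T$ associated with $v_i$. Put
$$\Lambda(e)=\sum_{i,\pm}|s_0(u_i^\pm,e)-s_0(x,e)|.$$
Every $u\in B(x,r)$ is a convex combination of the points $u_i^\pm$. By (2.1) and (2.4),
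$$s_{Kr^2}(u,e)\ge\min_{i,\pm}s_{r^2}(u_i^\pm,e)\ge s_0(x,e)-\Lambda(e).$$
The same bound holds at $2x-u$. On the other hand, (2.1), (2.3) and (2.4) give
$$\tfrac12\big(s_{Kr^2}(u,e)+s_{Kr^2}(2x-u,e)\big)\le s_{(K+K_0)r^2}(x,e)\le s_0(x,e)+O(r).$$
Therefore, uniformly in $u\in B(x,r)$ and $e\in\mathbb S$,
$$|s_{Kr^2}(u,e)-s_0(x,e)|\le\Lambda(e)+O(r).$$
By Proposition 3.1(i), $\|\Lambda\|_{L^2}\le(4n^2C_0q+o(1))\omega(r)$ and $\|\Lambda\|_\infty=O(r\ell(r))$. This proves (4.2), and (4.1) follows on letting $q\downarrow\kappa(x)$. Finally, (4.3) follows from (4.1) and Lemma 2.2. □

**COROLLARY 4.1.** *Let $Y=\mathbb R^m$ and let $U\subset D$ be open. Suppose that $M$ has nonempty bounded values on $U$, and that (2.2) holds on $U$ with fixed $\alpha,\rho>0$. Then, for almost every $x\in U$,*
$$d_2(M(u),M(x))=O(\omega(|u-x|)),\qquad d_\infty(M(u),M(x))=O\big(|u-x|\,\ell(|u-x|)\big).$$
*For each such $x$ and every $\bar y\in\operatorname{ri}M(x)$, there is a continuous selection $h$ of $M$ on $U$ with $h(x)=\bar y$ and $\|h(u)-\bar y\|=O(\omega(|u-x|))$.*

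*Proof.* By (2.3), $d_\infty(M_\varepsilon(u),M(u))\le\sqrt{2\varepsilon/\alpha}$ for small $\varepsilon$, uniformly on $U$. The two estimates follow from Theorem 4.1 with $r=|u-x|$. Together with Lemma 2.1, the same inequality shows that $s_{M(u)}(e)$ is continuous in $u$ for each $e$. Hence $M$ is $d_2$-continuous. Take $h(u)=\operatorname{St}(M(u))$, with $\operatorname{St}$ given by Lemma 2.2 for $A_0=M(x)$. □

The following two examples satisfy the assumptions of Corollary 4.1 with $U=\mathbb R$. The first shows that $\omega$ is the right modulus.

*Example 4.1.* Let $n=m=1$ and $W(x)=\sum_{k\ge0}2^{-k}\sin2^kx$. For $0<r\le1$, let $W_r$ be the sum of the terms with $2^{-k}\ge r$. Then $|W-W_r|\le2r$ and $|W_r''|\le2/r$. Put $G(x)=[-2,2]$ and
$$\varphi(x,y)=x^2+\sup_{0<r\le1}r\big(|y-W_r(x)|-3r\big).$$
Each function $x^2\pm r(y-W_r(x))$ is convex, so $\varphi$ is convex. With $d=|y-W(x)|$, the expression under the supremum lies between $r(d-5r)$ and $r(d-r)$. Hence
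$$d^2/20\le\varphi(x,y)-x^2\le d^2/4\qquad(d\le10).\tag{4.4}$$
Thus $\mu(x)=x^2$, $M(x)=\{W(x)\}$, and the growth is uniform. Taylor's formula for $W_{|t|}$ gives
$$W(x+t)-W(x)=t\sum_{0\le k\le\ell(|t|)}\cos2^kx+O(|t|).$$
The law of the iterated logarithm for lacunary series [15] states that
$$\limsup_{N\to\infty}\frac{\sum_{k\le N}\cos2^kx}{\sqrt{N\log\log N}}=1\quad\text{almost everywhere}.$$
Consequently, $\limsup_{t\downarrow0}|W(x+t)-W(x)|/\omega(t)\ge1/\sqrt2$ for almost every $x$.

The second example shows that $d_2$ cannot be replaced by $d_\infty$ in (4.1), and that $\operatorname{ri}M(x)$ cannot be replaced by $M(x)$ in (4.3).

*Example 4.2.* Let $n=1$, $m=2$, $r_k=8^{-3k}$, and
$$W(x,z)=\sum_{k\ge1}r_k\sin(x/r_k+8^kz).$$
For $0<r\le1$, let $W_r$ be the sum of the terms with $r_k\ge r$. Then $|W|<1$ and $|W-W_r|\le2r$. The second derivative of $W_r$ in a direction $(a,b)$ has absolute value at most
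$$\sum_{r_k\ge r}r_k(a/r_k+8^kb)^2\le4a^2/r+4b^2.$$
Therefore the function
$$\varphi(x,y)=2x^2+\sup_{0<r\le1}r\big(y_2+2y_1^2-W_r(x,y_1)-2r\big)$$
is convex. Let $G(x)=[-1,1]\times[-3,1]$, and put $V(x,y)=y_2+2y_1^2-W(x,y_1)$.

The expression under the supremum lies between $r(V-4r)$ and $rV$. So the supremum is $0$ if $V\le0$, and at least $V^2/16$ if $0<V\le8$. On $G(x)$ we have $V\le4$. It follows that
$$\mu(x)=2x^2,\qquad M(x)=\{y\in G(x)\mid V(x,y)\le0\}.$$
Since $\operatorname{dist}(y,M(x))\le\max\{V(x,y),0\}$ for $y\in G(x)$, the growth is uniform.

Fix any $x$. The set of $z$ with $\cos(x/r_k+8^kz)\ge1/2$ consists of closed intervals of length $(2\pi/3)8^{-k}$, repeated with period $2\pi8^{-k}$. Each of them contains an interval of the next generation, and one of the first generation lies in $[-1,1]$. Hence some $z\in[-1,1]$ satisfies this inequality for all $k\ge1$.

Put $\bar y=(z,\,W(x,z)-2z^2)\in M(x)$. For small $t>0$, Taylor's formula for $W_t$ gives
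$$V(x-t,\bar y)=W(x,z)-W(x-t,z)\ge t\ell(t)/18-O(t).$$
The functions $V(u,\cdot)$ are $6$-Lipschitz on $G(u)$. Consequently, for **every** $x$ there is $\bar y\in M(x)$ with
$$\liminf_{t\downarrow0}\frac{\operatorname{dist}(\bar y,M(x-t))}{t\,\ell(t)}\ge\frac1{108}.$$
By (2.3), the same holds with $M_{Kt^2}$ in place of $M$. In particular, the rate in (4.2) is attained.

## 5. Convex problems with a unique solution

Let $Y$ again be any real Hilbert space, and let $Q_1$ be the set of $x\in Q$ for which $M(x)$ is a singleton $\{y(x)\}$. Neither existence nor uniqueness of solutions is assumed at nearby parameters.

**THEOREM 5.1.** *For almost every $x\in Q_1$,*
$$\limsup_{r\downarrow0}\frac{\sup\{\|y-y(x)\|\mid u\in B(x,r),\ y\in M_{r^2}(u)\}}{\omega(r)}\le\kappa(x).\tag{5.1}$$
*For each unit vector $v$ and almost every $x\in Q_1$,*
$$\liminf_{t\downarrow0}\frac{\sup\{\|y-y(x)\|\mid y\in M_{t^2}(x+tv)\}}{t\sqrt{\log_2(1/t)}}\le\kappa(x,v).\tag{5.2}$$

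*Proof.* Inequality (5.2) follows from Proposition 3.1(ii), applied for all rational $q$.

To prove (5.1), we first show that for $x\in Q_1$ and small $r$ there is a linear map $A_r:\mathbb R^n\to Y$ with
$$\|y-y(x)-A_r(u-x)\|\le Cr\qquad\forall u\in B(x,r),\ y\in M_{r^2}(u),\tag{5.3}$$
where $C$ does not depend on $r$. Translate so that $x=0$ and $y(x)=0$. By (2.1), (2.3) and (2.4), there is $C_1$ such that
$$\Big\|\sum\lambda_iy_i\Big\|\le C_1r\sum\lambda_i\tag{5.4}$$
whenever $\lambda_i\ge0$, $u_i\in B(0,r)$, $y_i\in M_{r^2}(u_i)$ and $\sum\lambda_iu_i=0$.

Choose $y_i^\pm\in M_{r^2}(\pm rv_i)$, and put $A_ru=r^{-1}\sum_i\langle u,v_i\rangle y_i^+$. By (5.4), $\|y_i^++y_i^-\|\le2C_1r$. Applying (5.4) to the identity
$$u+\sum_i(-rv_i)+\sum_i\Big(1-\frac{\langle u,v_i\rangle}r\Big)rv_i=0$$
gives
$$\Big\|y+\sum_i(y_i^++y_i^-)-A_ru\Big\|\le(1+3n)C_1r.$$
This proves (5.3).

Now discard the null sets of Proposition 3.1 for all rational $q$ and all $v$ in a countable dense set of unit vectors. Fix a remaining $x$, such a vector $v$, and a rational $q>\kappa(x)$. Choose $t_r\in T$ with $t_r\le r$ and $t_r/r\to1$. Applying (5.3) to a point of $M_{t_r^2}(x+t_rv)$, we obtain
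$$\limsup_{r\downarrow0}\frac{r\|A_rv\|}{\omega(r)}\le q.$$
If $\mathcal N$ is a finite $\varepsilon$-net of the unit sphere, then $\|A_r\|\le(1-\varepsilon)^{-1}\max_{v\in\mathcal N}\|A_rv\|$. Hence $\limsup r\|A_r\|/\omega(r)\le\kappa(x)$. Together with (5.3), this gives (5.1). □

The constant in (5.2) is optimal. To show this, we use a screw line in the sense of von Neumann and Schoenberg [16].

*Example 5.1.* Let $n=1$ and $Y=L^2([1,\infty);\mathbb C)$, regarded as a real Hilbert space. Define
$$g(x)(\tau)=\frac{e^{ix\tau}}{\sqrt{\tau^3\log2}}.$$
A change of variables gives, for every $x$ and small $t>0$,
$$\|g(x+t)-g(x)\|^2=\frac{t^2}{\log2}\int_t^\infty\frac{|e^{i\tau}-1|^2}{\tau^3}\,d\tau=t^2\big(\ell(t)+O(1)\big).\tag{5.5}$$

For real numbers $c_k,t_k$ with $\sum c_k=\sum c_kt_k=0$, we have
$$\int_0^\infty\Big|\sum_kc_ke^{it_k\tau}\Big|^2\frac{d\tau}{\tau^3}=\frac12\sum_{k,l}c_kc_l(t_k-t_l)^2\log|t_k-t_l|,$$
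with $0\log0=0$. To see this, expand the square and use $\sum c_kc_l(t_k-t_l)^2=0$ together with
$$\int_\varepsilon^\infty\frac{1-\cos t\tau}{\tau^3}\,d\tau=t^2\Big(\frac12\log\frac1{\varepsilon|t|}+\text{const}\Big)+o(1)\qquad(\varepsilon\downarrow0).$$
For $a,b>0$ and $p=b/(a+b)$, the identity yields
$$\|p\,g(x+a)+(1-p)g(x-b)-g(x)\|^2\le ab\,\frac{-p\log p-(1-p)\log(1-p)}{\log2}\le ab.$$
Here $ab$ is the variance of the two-point distribution. Every finitely supported probability measure with mean $x$ is a convex combination of measures with mean $x$ supported on at most two points. Hence, for every convex combination $x=\sum\lambda_ku_k$,
$$\Big\|\sum\lambda_kg(u_k)-g(x)\Big\|^2\le\sum\lambda_ku_k^2-x^2.$$

Let $G(x)=Y$, and define a convex function by
$$\varphi(x,y)=\inf\Big\{\tfrac12\sum\lambda_ku_k^2\ \Big|\ \lambda_k\ge0,\ \sum\lambda_k=1,\ \sum\lambda_k(u_k,g(u_k))=(x,y)\Big\}.$$
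Then $\varphi(x,y)\ge\frac12x^2+\frac12\|y-g(x)\|^2$, with equality at $y=g(x)$. So $\mu(x)=x^2/2$, $M(x)=\{g(x)\}$ and $\kappa(x)\le1$. By (5.5), the left-hand side of (5.2) is at least $1$ at every $x$. Thus (5.2) holds with equality, both sides being $1$, for almost every $x$.

## 6. Comparisons with some known results

### 6.1. Comparisons with results on parametric problems

In Example 4.1, $\varphi$ is continuous, so the subdifferential formula of An and Yen [1, Theorem 4.2] applies at every parameter. By (4.4) and the estimate $W(x+t)-W(x)=O(|t|\ell(|t|))$, the function $\varphi$ is also Fréchet differentiable at every point of $\operatorname{gph}M$. Yet the selection hypothesis of [2, Theorem 2] fails at almost every parameter. In Example 5.1 it fails at every parameter. So that hypothesis is not a hidden consequence of convexity, even under uniform quadratic growth. Corollary 4.1 gives its replacement in finite dimensions.

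Ross and Witt Nyström [7] obtain calmness and differentiability almost everywhere from their joint strong convexity assumption. Example 4.1 shows that both conclusions can fail under quadratic growth. Theorems 4.1 and 5.1 require growth only at the parameter considered, and Theorem 4.1 allows multiple solutions. At almost every such parameter, they replace the general Hölder rate $r^{1/2}$ of [3] by the rates $\omega(r)$ and $r\ell(r)$, whose orders are optimal. We have not determined the best constants in (4.1) and (5.1).

### 6.2. Comparisons with results on Zygmund functions

For a real-valued function on an interval, the first assertion of Theorem 3.1(i) is, apart from the constant, the law of Makarov [8] and Anderson and Pitt [9]. The passage from divided differences to dyadic martingales is taken from that theory. The study of second-difference conditions on general sets goes back to Stein and Zygmund [17]. Laws expressed through square functions can be found in [18,19].

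Theorem 3.1(ii) assumes no lower bound on second differences. It covers, for instance, the function $|x|\log|x|$ on $[-1,1]$, which is not in the Zygmund class. The new step is the contraction estimate (3.4), which makes the square function grow at most linearly almost everywhere. We have not found this one-sided law in the literature.
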